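\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\sM}{\mathsf M}
\newcommand{\SL}{\mathrm{SL}_4(\C)}
\newcommand{\slf}{\mathfrak{sl}_4(\C)}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
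\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Two Nearby Guidance Patches Can Be Necessary:\\
Lower Bounds on Actuator Placement for a Linearized Pedestrian Cyclic Corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much localized lane guidance is needed to stabilize two-lane bidirectional pedestrian flow on a cycle of corridors, linearized at a free-flow equilibrium. Braun and Bekiaris-Liberis proved that two generic patches, in one corridor with unequal lane pressures, satisfy the Fattorini-Hautus condition. We give a matching worst-case lower bound. For every choice of the behavioral constants of the model, we construct open sets of arbitrarily long networks, and a box of admissible demands of arbitrarily small radius $\eps$, with three properties. First, for some demand in the box there is an unstable eigenvalue of geometric multiplicity four. No single patch, and no three scalar actuators of any shape, can then stabilize the system. Second, every layout whose patches are separated by at least a suitable constant times $1/\eps$ corridors misses an unstable mode for some demand in the box, however many patches it has. Third, two sufficiently close patches in a designated corridor make the system stabilizable for every demand in the box, at a rate independent of the network size. The proof rests on a realization result: at a suitable unstable complex frequency, every complex $4\times4$ matrix of determinant one is the transfer matrix of a chain of free-flow corridors.
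\end{abstract}

\section{Introduction}
Screens, floor markings and staff can influence the lane that pedestrians choose in terminals and stadium concourses. Such equipment covers a small part of the facility, and much of it stays in place while the arrival rates change. A designer therefore needs to know how many guidance zones are required and how they should be arranged. The two-way multi-lane model of~\cite{ADM} provides a macroscopic setting for these questions.

Braun and Bekiaris-Liberis~\cite{BB} adapted this model to a cycle of corridors with guidance patches, each of which carries two scalar signals. For a given free-flow demand, they showed that two patches in one corridor with unequal lane pressures satisfy the Fattorini-Hautus (FH) condition, for almost every spacing and common length. They also observed that their local rank test cannot hold with one patch. That test is only sufficient for (FH). Their work thus leaves open whether a second patch is ever needed, and whether it matters that the patches are near each other. All the spectra that they computed are stable.

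The (FH) condition goes back to~\cite{Fat}. It forces the number of scalar inputs to be at least the geometric multiplicity of each unstable eigenvalue, see, e.g.,~\cite{BT}. For hyperbolic systems and networks, it yields stabilizability when the principal part is stable~\cite{BAB}. Minimal numbers of observations for wave networks with cycles are studied in~\cite{GK}. These results do not say which unstable eigenspaces the pedestrian model can have. This is the difficulty here, since lane changes conserve mass and the junctions only dissipate perturbations.

We construct networks on which the number two in~\cite{BB} is optimal for stabilization itself. These networks form an open set, so no genericity assumption on the infrastructure gives a one-patch theorem valid for all demands. We also show that, if the layout is fixed before the demand is known, two nearby patches cannot be replaced by any number of widely separated ones. The lower bounds concern the linearized dynamics and the worst demand in a small box. They make no claim about typical demands.

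Our main tool is the realization of arbitrary transfer matrices at one complex frequency. A $2\times2$ analogue is known for Schr\"odinger operators with freely chosen complex potentials~\cite{Mos}. In our setting gain cannot be prescribed, and every corridor that we use damps all four characteristic waves. We obtain gain by alternating lightly and heavily loaded corridors, and compute it by a perturbation argument of Krein type~\cite{YS}. We then apply the recurrence and saturation methods for control systems on Lie groups~\cite{JS,JK}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:linear} derives the linearized system and its transfer matrices. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:example} evaluates the first step of the construction for specific constants, and Section~\ref{sec:conclusion} lists open questions.

\paragraph*{Notation}
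We write $I$ for the identity, $\mathbf 1_\omega$ for an indicator function, and $\mathbf 1=\col(1,1)$. Vectors in $\C^4$ are ordered as $(1,+),(1,-),(2,+),(2,-)$. We set $\Sigma=\diag(1,-1,1,-1)$ and use the same symbol for its $2\times2$ diagonal block. Matrices carry the spectral norm.

\section{Pedestrian Model}\label{sec:model}
The model in this section is that of~\cite{BB}. The free speed $V$, the limiting density $\rho^\star$, the lane-changing frequency $\lambda_0$ and the sensitivity $\theta$ are fixed positive constants.

\subsection{Pedestrian Dynamics}
A \emph{network} is a cycle of corridors $e=1,\dots,N$. Corridor $e$ has a length $L_e>0$ and pressure coefficients $M_{e,k}>V/(2\rho^\star)$ for the lanes $k=1,2$. It is followed by a junction with continuation ratio $p_e\in(0,1]$. For the densities $\rho_{e,k,\alpha}$, $\alpha\in\{+,-\}$, set
\[
R_{e,k}=\rho_{e,k,+}+\rho_{e,k,-},\quad P_{e,k}=M_{e,k}R_{e,k},\quad
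\chi_{e,k}=1-\frac{R_{e,k}}{\rho^\star},\quad
f_{e,k,\pm}=\pm\rho_{e,k,\pm}(V-P_{e,k}).
\]
With $\sig(d)=1/(1+\e^{-d})$ and $d_{e,\alpha}=(P_{e,1}-P_{e,2}+\eta_{e,\alpha})/\theta$, the dynamics on $(0,L_e)$ are
\begin{equation}\label{eq:model}
\begin{aligned}
&\partial_t\rho_{e,k,\alpha}+\partial_xf_{e,k,\alpha}=(-1)^kS_{e,\alpha},\\
&S_{e,\alpha}=\lambda_0\chi_{e,2}\sig(d_{e,\alpha})\rho_{e,1,\alpha}
-\lambda_0\chi_{e,1}\sig(-d_{e,\alpha})\rho_{e,2,\alpha}.
\end{aligned}
\end{equation}

\subsection{Guidance Zones and Junctions}
A \emph{patch} is a nonempty open interval $\omega_{e,j}\subset(0,L_e)$. The guidance is
$\eta_{e,\alpha}=\bar\eta_{e,\alpha}+\sum_j\mathbf 1_{\omega_{e,j}}(x)u_{e,j,\alpha}(t)$.
Given constant arrivals $\bar g_{e,k,\alpha}\ge0$, the junction conditions are
\[
f_{e+1,k,+}(t,0)=p_ef_{e,k,+}(t,L_e)+\bar g_{e,k,+},\qquad
-f_{e,k,-}(t,L_e)=-p_ef_{e+1,k,-}(t,0)+\bar g_{e,k,-}.
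\]

\subsection{Equilibria and Assumptions}
The unsigned fluxes $a_{e,k,\alpha}=|f_{e,k,\alpha}|$ of an equilibrium that is uniform in each corridor satisfy
\begin{equation}\label{eq:demand}
\bar g_{e,k,+}=a_{e+1,k,+}-p_ea_{e,k,+},\qquad
\bar g_{e,k,-}=a_{e,k,-}-p_ea_{e+1,k,-}.
\end{equation}
If $P_{\rm cyc}:=\prod_ep_e<1$, this is a linear bijection between $a$ and $\bar g$. We call $a=(a_e)_e$, $a_e\in\R^4$, the \emph{demand}, and set $Q_{e,k}=a_{e,k,+}+a_{e,k,-}$. In these variables the assumptions of~\cite{BB} read as follows.

\begin{assumption}\label{ass:1}
$P_{\rm cyc}<1$, all $a_{e,k,\alpha}>0$, all $\bar g_{e,k,\alpha}\ge0$, and all $Q_{e,k}<V^2/(4M_{e,k})$.
\end{assumption}

Such a demand is called \emph{admissible}. It determines a unique uniform free-flow equilibrium and nominal guidance $\bar\eta$, see~\cite[Section~II]{BB}. In each lane, dropping indices,
\begin{equation}\label{eq:equil}
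P(V-P)=MQ,\quad 0<P<V/2,\quad v:=V-P,\quad \bar\rho_\alpha=\frac{a_\alpha}v,\quad \chi=1-\frac Q{\rho^\star v}>0 .
\end{equation}
The guidance $\bar\eta$ is the one that makes $S_{e,\alpha}$ vanish. From now on $P$, $v$ and $\chi$ denote equilibrium values.

\begin{assumption}\label{ass:2}
There is a corridor $e_\star$ with $P_{e_\star,1}\ne P_{e_\star,2}$.
\end{assumption}

\section{Linearized System}\label{sec:linear}
\subsection{Linearized Dynamics}
Fix a corridor and omit its index. Let $r$ and $y$ be the perturbations of the densities and of the unsigned fluxes. Define positive numbers $m,\beta$ in each lane by
\begin{equation}\label{eq:mbeta}
m=\frac P{V-2P},\qquad \chi\beta=\frac{\chi P+Q/\rho^\star+\chi Pv/\theta}{V-2P}.
\end{equation}
With $a_k=\col(a_{k,+},a_{k,-})$, let $G=\diag(G_1,G_2)$ and $H=\diag(H_1,H_2)$, where
\[
G_k=\frac1{v_k}\Bigl(I+\frac{m_k}{Q_k}a_k\mathbf 1^\top\Bigr),\qquad
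H_k=\diag(a_k)^{-1}+\frac{\beta_k}{Q_k}\mathbf 1\mathbf 1^\top .
\]
Differentiating~\eqref{eq:equil} gives $r=Gy$. It also shows that $Hy$ is the perturbation of the quantities
$\Theta_{k,\alpha}=\log\rho_{k,\alpha}-\log\chi_k+P_k/\theta$.
The ratio of the two terms of $S_\alpha$ in~\eqref{eq:model} is $\exp(\Theta_{1,\alpha}-\Theta_{2,\alpha}+\eta_\alpha/\theta)$. Since $\sig(d)+\sig(-d)=1$, their common equilibrium value is
\begin{equation}\label{eq:phi}
\varphi_\alpha=\lambda_0\Bigl(\frac{v_1}{\chi_2a_{1,\alpha}}+\frac{v_2}{\chi_1a_{2,\alpha}}\Bigr)^{-1}.
\end{equation}
Set $\Phi=\diag(\varphi_+,\varphi_-)$ and $E=\col(I,-I)\in\R^{4\times2}$. The linearization of~\eqref{eq:model} is therefore
\begin{equation}\label{eq:lin}
\begin{gathered}
\partial_tr+A\partial_xr=Jr+\sum_j\mathbf 1_{\omega_j}Bu_j,\\
A=\Sigma G^{-1},\qquad J=-E\Phi E^\top HG^{-1},\qquad B=-E\Phi/\theta,
\end{gathered}
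\end{equation}
with junction conditions
\begin{equation}\label{eq:bc}
y_{e+1}(0)=p_e^{\Sigma}\,y_e(L_e),\qquad p^\Sigma:=\diag(p,p^{-1},p,p^{-1}).
\end{equation}
One has $\det(A_1-A_2)=-2(P_1-P_2)^2$ for the two diagonal blocks of $A$. Hence, as shown in~\cite{BB},
\begin{equation}\label{eq:rank}
\det[E,A^{-1}E]\ne0\quad\text{if }P_1\neq P_2 .
\end{equation}

\subsection{Abstract Formulation}
Let $\cH=\prod_eL^2(0,L_e;\C^4)$, with inner product antilinear in the first argument. Define $(\cA r)_e=-A_er_e'+J_er_e$ on the piecewise $H^1$ functions that satisfy~\eqref{eq:bc}. By~\cite[Section~III and Appendix~B]{BB}, $\cA$ generates a $C_0$-semigroup and has compact resolvent, and its adjoint is
\begin{equation}\label{eq:adj}
(\cA^*z)_e=A_e^\top z_e'+J_e^\top z_e,\qquad z_{e+1}(0)=p_e^{-\Sigma}z_e(L_e).
\end{equation}
A \emph{scalar actuator} is an element $b\in\cH$. A \emph{layout} is a finite family $(b_i)$ of scalar actuators, and it gives the system $\dot r=\cA r+\cB U$ with $\cB U=\sum_iU_ib_i$. After rescaling its signals, a patch $\omega$ consists of two scalar actuators that do not depend on the demand, namely the columns of $\mathbf 1_\omega E$.

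The system is \emph{stabilizable at rate} $d_c>0$ if some bounded state feedback makes the closed-loop semigroup $O(\e^{-d_ct})$. The condition studied in~\cite{BB} is
\begin{equation}\tag{FH}\label{eq:FH}
\ker(sI-\cA^*)\cap\ker\cB^*=\{0\}\quad\text{whenever }\Re s\ge-d_c .
\end{equation}
We say that a layout \emph{misses} $s$ if there is a nonzero $z\in\ker(\bar sI-\cA^*)\cap\ker\cB^*$. In that case $\langle z,r(t)\rangle=\e^{st}\langle z,r(0)\rangle$ for every input. If $\Re s>0$, then~\eqref{eq:FH} fails for every $d_c$, and some real initial data grow exponentially under every input.

A corridor, with its demand, is \emph{damped} if $A$ has four distinct real eigenvalues and the diagonal entries of $J$ in an eigenbasis of $A$ are negative. This is an open condition on $(M_1,M_2,a)$.

\begin{lemma}\label{lem:upper}
Let $\mathcal D$ be a compact set of data $(L,M_1,M_2,a)$ of damped free-flow corridors, and let $\gamma_0>0$. There exist $d_c,\delta>0$ with the following property. Consider a network of any size and an admissible demand such that all corridor data lie in $\mathcal D$ and $|P_{e_\star,1}-P_{e_\star,2}|\ge\gamma_0$. Then any two disjoint patches contained in an interval of length at most $\delta$ in corridor $e_\star$ make the system stabilizable at rate $d_c$.
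\end{lemma}
The proof is given in Appendix~\ref{app:upper}.

\subsection{Transfer Matrices}
Fix $s\in\C$ and a reference vector $a^0\in(0,\infty)^4$. Set $F_0=\diag(a^0)$ and $\xi=F_0^{-1/2}y$. In a corridor, the equation $sr=-Ar'+Jr$ becomes
\begin{equation}\label{eq:M}
\xi'=\sM\xi,\qquad \sM=-F_0^{-1/2}\,\Sigma\,(sG+E\Phi E^\top H)\,F_0^{1/2}.
\end{equation}
A \emph{chain} is a finite sequence of corridors, each followed by a junction with $0<p_e<1$. Given free-flow fluxes $a_e$ in its corridors, its \emph{transfer matrix} $T$ is the product of the matrices $p_e^\Sigma\exp(L_e\sM_e)$, with the first corridor on the right.

Let $z$ solve $A^\top z'+J^\top z=\bar sz$ along a chain, with the junction conditions of~\eqref{eq:adj}, and put $\hat z=\Sigma F_0^{1/2}z$. The pairing $z^*Ar=\hat z^*\xi$ is constant in each corridor and across each junction. Consequently,
\begin{equation}\label{eq:dual}
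\hat z_{\rm exit}=(T^*)^{-1}\hat z_{\rm entrance}.
\end{equation}

\subsection{Balanced Corridors}
Let $\nu=\col(\nu_+,\nu_-)$ be a unit vector with $\nu_+>\nu_->0$, and let $\tilde\nu=\col(\nu_-,\nu_+)$. For $0<Q<V\rho^\star/2$, we take
\[
a^0=Q\col(\nu_+^2,\nu_-^2,\nu_-^2,\nu_+^2).
\]
A corridor is \emph{balanced} if its demand is $a^0$ and $M_1=M_2$. It is described by its length and its pressure $P$, which can take any value in the interval
\[
I_Q=\{P\in(0,V/2):\ P(V-P)>VQ/(2\rho^\star)\}.
\]
Introduce the orthogonal projections
\[
\Pi=\diag(\nu\nu^\top,\tilde\nu\tilde\nu^\top),\qquad \Lambda=l_+l_+^\top+l_-l_-^\top,
\]
where $l_+=\col(\nu_-,0,-\nu_+,0)$ and $l_-=\col(0,\nu_+,0,-\nu_-)$. For $h,\sigma\in\R$ and $q\in\R^4$, set
\begin{equation}\label{eq:N}
\cN(q)=-\Sigma\bigl[(\ii+h\sigma)(q_1I+q_2\Pi)+h\lambda_0\Lambda(q_3I+q_4\Pi)\bigr].
\end{equation}
In a balanced corridor $\varphi_\pm=\lambda_0\chi Q\nu_+^2\nu_-^2/v$. For $s=\sigma+\ii/h$, formula~\eqref{eq:M} then gives
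\begin{equation}\label{eq:Mbal}
\sM=-\frac1v\Sigma\bigl[s(I+m\Pi)+\lambda_0\chi\Lambda(I+\beta\Pi)\bigr]=\frac{\cN(q(P))}{hv},
\qquad q(P):=(1,m,\chi,\chi\beta).
\end{equation}
Let $\mathsf R$ be the matrix that reverses the order of the four coordinates. It commutes with $\Pi$ and $\Lambda$, and
\begin{equation}\label{eq:sym}
\mathsf R\Sigma\mathsf R=-\Sigma,\qquad \mathsf R\cN(q)\mathsf R=-\cN(q).
\end{equation}
In particular, chains of balanced corridors have their transfer matrices in $\SL$.

The four components of $q(P)$ are linearly independent rational functions of $P$. Indeed, only $\chi\beta$ is unbounded as $P\to\infty$. Among the other three, only $m$ has a pole at $V/2$ and only $\chi$ has a pole at $V$. Hence the convex cone $\mathcal C_Q$ generated by $\{q(P):P\in I_Q\}$ has nonempty interior in $\R^4$.

\begin{lemma}\label{lem:damped}
Every balanced corridor is damped.
\end{lemma}
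\begin{proof}
The inverse speeds of lane~1 are the eigenvalues of $\Sigma(I+m\nu\nu^\top)/v$. This matrix has negative determinant and positive trace. The inverse speeds of lane~2 are their negatives, so the four speeds are real and distinct.

Let $\xi\in\R^2$ be an eigenvector of this matrix and put $b=(\nu^\top\xi)(\tilde\nu^\top\xi)$. Eliminating the eigenvalue from the two equations gives $2\xi_+\xi_-=-mb$. Since $b=\nu_+\nu_-|\xi|^2+\xi_+\xi_-$, we obtain $(1+m/2)b=\nu_+\nu_-|\xi|^2>0$. In the variable $\xi$, the uncontrolled system is
\[
(I+m\Pi)\partial_t\xi+v\Sigma\partial_x\xi=-\lambda_0\chi\Lambda(I+\beta\Pi)\xi .
\]
Both matrices on the left are symmetric, so the diagonal entry of $J$ associated with $\xi$ is
\[
-\lambda_0\chi\,\frac{\nu_-^2\xi_+^2+\nu_+^2\xi_-^2+\beta\nu_+\nu_-b}{|\xi|^2+m(\nu^\top\xi)^2}<0 .
\]
For lane~2, exchange $\nu$ and $\tilde\nu$.
\end{proof}

Despite this damping, a suitable product of these corridor and junction factors neither amplifies nor attenuates any of its four modes, at a frequency with $\Re s>0$.

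\begin{lemma}\label{lem:cell}
There exist $\nu$ and $Q$ as above, numbers $h,\sigma>0$, and interior points $q^X,q^Y$ of $\mathcal C_Q$ with the following property. Some finite product of matrices of the forms $\e^{t\cN(q^X)}$, $\e^{t\cN(q^Y)}$ and $\e^{-t\Sigma}$, $t>0$, in which all three forms occur, has four distinct eigenvalues of modulus one.
\end{lemma}
The proof is given in Appendix~\ref{app:cell}. We fix these data and set $s_0=\sigma+\ii/h$.

\section{Main Result}\label{sec:main}
\begin{theorem}[Two nearby patches can be necessary]\label{thm:main}
Let $V,\rho^\star,\lambda_0,\theta>0$. There exist $s_0\in\C$ with $\Re s_0>0$, a vector $a^0\in(0,\infty)^4$, a chain $\mathfrak B$ with one marked corridor, and constants $\eps_0,c,K,d_c,\delta>0$ such that the following holds.

Let $0<\eps\le\eps_0$, $n\ge1$ and $D=\lceil K/\eps\rceil$. Join $n$ copies of $\mathfrak B$, called blocks, into a cycle, and change each of the parameters $L_e,M_{e,k},p_e$ arbitrarily by at most $c\eps$. Then every demand in
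\[
\cQ_\eps=\{a:\ \max_e|a_e-a^0|_\infty\le\eps\}
\]
satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}, and:
\begin{enumerate}
\item[(i)] There is $a\in\cQ_\eps$ for which $\dim\ker(\bar s_0I-\cA^*)=4$. For this demand, every layout of at most three scalar actuators misses $s_0$. In particular, so does every single patch.
\item[(ii)] Let $n\ge D$. Consider any layout in which each scalar actuator is supported in one block, and any $D$ consecutive blocks contain at most three scalar actuators. There is $a\in\cQ_\eps$ for which this layout misses $s_0$. This applies to any number of patches, provided that no $D$ consecutive blocks contain two of them.
\item[(iii)] Any two disjoint patches contained in an interval of length at most $\delta$ in a marked corridor make the system stabilizable at rate $d_c$ for every $a\in\cQ_\eps$.
\end{enumerate}
\end{theorem}

In (iii), the feedback gain and the constant in the decay estimate may depend on the network and on the demand. The multiplicity in (i) is the largest possible, since an eigenfunction is determined by its value at one point. The proof uses two propositions, in which all transfer matrices are taken at $s_0$.

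\begin{proposition}[Realization]\label{prop:real}
Every matrix in $\SL$ is the transfer matrix of a chain of balanced corridors.
\end{proposition}
\begin{proof}
Let $\cT$ be the semigroup of these transfer matrices, and let $\cS$ be its closure in $\SL$. Define
\[
\mathfrak w=\{X\in\slf:\ \e^{tX}\in\cS\text{ for all }t\ge0\}.
\]
By the Lie product formula, $\mathfrak w$ is a convex cone. The set $\mathfrak g=\mathfrak w\cap(-\mathfrak w)$ is the real Lie algebra of the closed subgroup $\cS\cap\cS^{-1}$. Letting $L\to0$ or $p\to1$ in a chain with one corridor, and using~\eqref{eq:Mbal}, we get $-\Sigma\in\mathfrak w$ and $\cN(\mathcal C_Q)\subset\mathfrak w$.

We first reverse these generators. Let $T\in\cS$ be the product from Lemma~\ref{lem:cell}. It is similar to a unitary matrix, so $T^{-1}$ is a limit of positive powers of $T$ and belongs to $\cS$. Let $\e^X$ be one of its factors, and write $T=W_1\e^XW_2$ with $W_1,W_2\in\cS$. Then $\e^{-X}=W_2T^{-1}W_1\in\cS$. For $t\geq0$ and an integer $j\ge t$, it follows that $\e^{-tX}=\e^{(j-t)X}\e^{-jX}\in\cS$. Thus $\Sigma$ and $\cN(q^X)$ lie in $\mathfrak g$. Since $q^X$ is an interior point of $\mathcal C_Q$, every $q\in\R^4$ satisfies $q+tq^X\in\mathcal C_Q$ for large $t$. Therefore $\cN(\R^4)\subset\mathfrak g$, and
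\begin{equation}\label{eq:gens}
\Sigma,\quad s_0\Sigma,\quad s_0\Sigma\Pi,\quad \Sigma\Lambda,\quad \Sigma\Lambda\Pi\ \in\ \mathfrak g .
\end{equation}

We next show that $\mathfrak g=\slf$. For this step, reorder the coordinates as $(1,+),(2,+),(1,-),(2,-)$. Then $\Sigma=\diag(I,-I)$, both off-diagonal blocks of $\Pi$ equal $\nu_+\nu_-I$, and $\Lambda=\diag(\Lambda_+,\Lambda_-)$. Here $\Lambda_+$ and $\Lambda_-$ project onto the unit vectors $\col(\nu_-,-\nu_+)$ and $\col(\nu_+,-\nu_-)$. Their inner product is $2\nu_+\nu_-\in(0,1)$, so $\Lambda_+$ and $\Lambda_-$ do not commute.

The map $[\Sigma,\cdot\,]$ multiplies the upper-right, block-diagonal and lower-left parts of a matrix by $2$, $0$ and $-2$. Hence these three parts of an element of $\mathfrak g$ belong to $\mathfrak g$ separately. Let $\mathfrak u$ be the space of upper-right blocks of elements of $\mathfrak g$. Bracketing with $s_0\Sigma$ multiplies such a block by $2s_0\notin\R$, so $\mathfrak u$ is a complex vector space. By~\eqref{eq:gens}, it contains $I$ and $\Lambda_+$. Bracketing with $\Sigma\Lambda$ shows that it is invariant under $W\mapsto\Lambda_+W+W\Lambda_-$. It therefore contains
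\[
I,\quad \Lambda_+,\quad \Lambda_-,\quad \Lambda_+\Lambda_- .
\]
The first three are independent symmetric matrices, and the last is not symmetric. Thus $\mathfrak u=\C^{2\times2}$. The same argument applies to the lower-left blocks, and these two spaces generate $\slf$. Since $\SL$ is connected, $\cS=\SL$.

It remains to remove the closure. Consider $W=W_{30}\cdots W_1$ with $W_i\in\cT$, and set $U_i=W_i\cdots W_1$. Multiply the last continuation ratio in the chain of $W_i$ by $\e^{t_i}$, which is allowed for small $|t_i|$. At $t=0$,
\[
W^{-1}\partial_{t_i}W=U_i^{-1}\Sigma U_i .
\]
The real Lie algebra $\slf$ is simple and has dimension $30$, so it is spanned over $\R$ by the conjugates of $\Sigma$. As $\cT$ is dense, the $W_i$ can be chosen so that these thirty derivatives form a basis. By the inverse function theorem, $\cT$ contains a nonempty open subset $O$ of $\SL$. For any $W\in\SL$, the open set $WO^{-1}$ meets $\cT$. Hence $W\in\cT O\subset\cT$.
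\end{proof}

The next step replaces the freedom to design corridors by the freedom to perturb the demand.

\begin{proposition}[A block tuned by the demand]\label{prop:block}
There is a chain $\mathfrak B$ with a marked corridor such that, when $a_e=a^0$ for all $e$, every corridor is damped, the marked corridor has $P_1\ne P_2$, and the transfer matrix is $I$. Moreover, the differential of the transfer matrix with respect to $(a_e)_e$ at this point maps onto $\C^{4\times4}$, regarded as a real vector space.
\end{proposition}
\begin{proof}
In a balanced corridor, replace $a^0$ by $a^0+t\col(1,-1,0,0)$. The numbers $Q,v,m,\chi,\beta$ do not change. By~\eqref{eq:phi}, $\varphi_\alpha(a_{1,\alpha}^{-1}+a_{2,\alpha}^{-1})=\lambda_0\chi/v$ for both $\alpha$, and so~\eqref{eq:M} gives
\[
\tr\sM=-\frac{2s_0mt}{vQ}-\frac{2\beta}Q(\varphi_+-\varphi_-).
\]
At $t=0$, one has $\partial_t\varphi_\pm=\pm\lambda_0\chi\nu_\mp^4/v$. Hence
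\begin{equation}\label{eq:trace}
\tr\partial_t\sM=-\frac2{vQ}\bigl[s_0m+\lambda_0\chi\beta(\nu_+^4+\nu_-^4)\bigr].
\end{equation}
The entry of $\partial_t\sM$ in row $(1,+)$ and column $(1,-)$ has nonzero imaginary part. Let $W(t)=p^\Sigma\e^{L\sM(t)}$, with any $p\in(0,1)$, and put $\Xi=W(0)^{-1}W'(0)$. Then $\tr\Xi=L\tr\partial_t\sM$. Moreover, $\Xi=L\partial_t\sM+O(L^2)$ is not a scalar matrix when $L$ is small.

The ratio $\chi\beta/m$ is not constant in $P$, and $s_0\notin\R$. By~\eqref{eq:trace}, we can choose two such corridors whose matrices $\Xi$ have traces that are independent over $\R$. Let $\mathcal V$ be the real span of the $\SL$-conjugates of these two matrices. It contains $[X,\Xi]$ for every $X\in\slf$, so $\mathcal V\cap\slf$ is a nonzero ideal of $\slf$. Thus $\slf\subset\mathcal V$, and the independence of the traces gives $\mathcal V=\C^{4\times4}$.

Choose a real basis $U_i^{-1}\Xi_iU_i$, $1\le i\le32$, where $U_i\in\SL$ and each pair $(W_i,\Xi_i)$ comes from one of the two corridors. By Proposition~\ref{prop:real}, we can precede that corridor by a balanced chain with transfer matrix $U_i$, and follow it by one with transfer matrix $(W_i(0)U_i)^{-1}$. The resulting chain has transfer matrix
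\[
I+t\,U_i^{-1}\Xi_iU_i+O(t^2).
\]
The concatenation of these $32$ chains has transfer matrix $I$ and a surjective differential. Its corridors are damped by Lemma~\ref{lem:damped}.

Finally, append a marked corridor with demand $a^0$ and $M_1\ne M_2$, so that $P_1\ne P_2$. Append also its copy with $M_1$ and $M_2$ exchanged. Both are damped if they are close enough to a balanced corridor. Their generators are $\sM$ and $-\mathsf R\sM\mathsf R$, so their joint transfer matrix has determinant one. We cancel it with one more balanced chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mathfrak B$ from Proposition~\ref{prop:block}. It has finitely many corridors, all with $p_e<1$. By~\eqref{eq:demand}, the arrivals for $a\in\cQ_\eps$ are within $2\eps$ of $(1-p_e)a^0>0$. For $c\le1$ and small $\eps_0$, Assumption~\ref{ass:1} therefore holds. Moreover, all corridor data lie in a fixed compact set of damped data, and $|P_1-P_2|$ is bounded below in the marked corridors. This gives Assumption~\ref{ass:2}, and Lemma~\ref{lem:upper} gives (iii).

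The transfer matrix of a block is a smooth function of its demand and its parameters. By Proposition~\ref{prop:block} and the implicit function theorem, there is $c_1\in(0,1]$ such that, after decreasing $\eps_0\le1$, the following holds for $c\le c_1$:
\begin{equation}\label{eq:tune}
\parbox{0.82\linewidth}{every $W\in\C^{4\times4}$ with $\|W-I\|\le c_1\eps$ is the transfer matrix of any given perturbed block, for some demand on that block with $\max_e|a_e-a^0|_\infty\le\eps$.}
\end{equation}
The demands on different blocks can be chosen independently, because $\cQ_\eps$ is a product. Choose $W=I$ in every block. By~\eqref{eq:dual}, every initial value $\hat z\in\C^4$ then gives an element of $\ker(\bar s_0I-\cA^*)$. Three linear functionals have a common nonzero null vector in this space, which proves (i).

For (ii), set $n_\eps=2\lceil2\pi/(c_1\eps)\rceil$ and choose $K$ so that $D\ge3n_\eps+1$ for all $\eps\le\eps_0$. Let $U$ be unitary and $\|T-I\|\le1/2$. Both $U$ and $T^{-1}$ have logarithms of norm at most $\pi$. Hence $UT^{-1}$ is a product of $n_\eps$ matrices that are within $c_1\eps$ of $I$. By~\eqref{eq:tune}, any run of at least $n_\eps$ blocks can be given the transfer matrix $UT^{-1}$.

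With demand $a^0$, a perturbed block has transfer matrix $I+O(c\eps)$. Since $\eps n_\eps$ is bounded, we can fix $c$, independently of $\eps$, so that every run of at most $2n_\eps+1$ blocks with demand $a^0$ has a transfer matrix within $1/2$ of $I$.

Now take a layout as in (ii). By (i), we may assume that it is nonempty. Call a maximal run of blocks without actuators a \emph{gap} if it has at least $n_\eps$ blocks. Four successive actuators with no gap between them would lie in $3n_\eps+1$ consecutive blocks, which is excluded. If there were no gap at all, there would thus be at most three actuators, and $n\le3n_\eps<D$. The gaps therefore divide the rest of the cycle into clusters. Each cluster has at most three actuators and at most $2n_\eps+1$ blocks.

Number the clusters cyclically and use the demand $a^0$ on them. Let $T_i$ be the transfer matrix of cluster $i$. An adjoint solution on this cluster is determined by its entrance value $\hat z\in\C^4$, and orthogonality to the actuators of the cluster imposes at most three linear conditions. Choose a unit vector $\hat z_i$ that satisfies them. Choose unitary matrices $U_i$ with $U_i\hat z_i=\hat z_{i+1}$, and give the gap after cluster $i$ the transfer matrix $U_iT_i^{-1}$.

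The transfer matrix from the entrance of cluster $i$ to that of cluster $i+1$ is now $U_i=(U_i^*)^{-1}$. By~\eqref{eq:dual}, the local solutions join into a nonzero $z\in\ker(\bar s_0I-\cA^*)$. It is orthogonal to every actuator, which proves (ii).
\end{proof}

The obstruction also affects demands that are only close to those constructed above.

\begin{corollary}
Suppose that a layout misses $s_0$ for some $a\in\cQ_\eps$. There exist a real initial state $r^0$ and $c'>0$ such that, for every demand $a'\in\cQ_\eps\setminus\{a\}$ and every locally integrable input, the solution from $r^0$ satisfies
\[
\sup_{t\ge0}\|r(t)\|\ge\frac{c'}{|a'-a|_\infty}.
\]
\end{corollary}
\begin{proof}
Let $z$ be the missed eigenfunction, and choose a real $r^0$ with $\langle z,r^0\rangle\ne0$. Neither the actuators nor the domain of $\cA^*$ depend on the demand. For the demand $a'$, we thus have $\cB^*z=0$, and $\tilde z:=(\cA^*-\bar s_0I)z$ has norm $O(|a'-a|_\infty)$. Moreover, $\frac{\mathrm d}{\mathrm dt}\langle z,r\rangle=s_0\langle z,r\rangle+\langle\tilde z,r\rangle$. If $r$ is bounded, then
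$\langle z,r^0\rangle=-\int_0^\infty\e^{-s_0t}\langle\tilde z,r(t)\rangle\dd t$, and the bound follows.
\end{proof}

\section{Numerical Example}\label{sec:example}
We evaluate the limiting cell of Appendix~\ref{app:cell}, in the notation of that appendix, for the constants $V=1.5$ and $\theta=1$ used in~\cite{BB}. Here $\kappa=7/4$. Take $\nu=\col(4/5,3/5)$, so that $64\%$ of the pedestrians in each lane walk in its majority direction. With $\varrho=4/5$, $\psi=\pi/8$ and $j=12$, we obtain
\[
w=\frac{192}{205},\quad \ell=4\pi,\quad \mu\approx21.61,\quad z_1\approx-\e^{0.321\ii},\quad z_2\approx-\e^{2.476\ii}.
\]
The left-hand side of~\eqref{eq:gain} is about $0.544$. For $\mu'=2000\pi/\Delta$, equations~\eqref{eq:balance} give
\[
\sigma\approx5.5\cdot10^{-4}\lambda_0,\qquad \tau\approx0.075\lambda_0 .
\]
Thus mild segregation is enough for the construction, although the resulting growth rate is small. These values describe the point at which the implicit function theorem is applied. They are not a simulation of the final network, and no proof depends on them.

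\section{Conclusions and Future Works}\label{sec:conclusion}
Under the assumptions of~\cite{BB}, two patches is the optimal worst-case number for~\eqref{eq:FH}. On the networks constructed here, two is also the exact number needed for stabilizability throughout a small box of demands, and any patch layout that achieves this has two patches within $O(1/\eps)$ corridors of each other. Our networks are specially designed, and the proof gives no explicit bound on the size of a block. It remains open whether the same obstructions occur for a cycle of identical corridors, and whether the separation $1/\eps$ has the optimal order.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}
Set $\kappa=1+V/(2\theta)>1$. We first work with the limiting vectors
\begin{equation}\label{eq:limits}
q^X=(1,0,1,0),\qquad q^Y=(0,1,0,\kappa),
\end{equation}
which represent a corridor with vanishing pressure and a corridor at capacity.

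\emph{Choice of the cell.}
Choose $\nu$ with $2/(1+\kappa)<2\nu_+\nu_-<1$, and put $\Delta=\nu_+^2-\nu_-^2>0$. Choose $\varrho\in(\nu_-/\nu_+,1)$ so close to $1$ that
\[
w:=\frac{4\varrho\nu_+\nu_-}{1+\varrho^2}\quad\text{satisfies}\quad \kappa w>2-w .
\]
For $\psi\in(0,\pi/2)$, define $\vartheta_1,\vartheta_2\in(0,\pi/2)$ by
\[
\tan\vartheta_1=\frac{\varrho\nu_+-\nu_-}{\varrho\nu_++\nu_-}\tan\psi,\qquad
\tan\vartheta_2=\frac{\nu_+-\varrho\nu_-}{\nu_++\varrho\nu_-}\tan\psi .
\]
The two coefficients are positive and different. Hence $\vartheta_1$, $\vartheta_2$ and $\vartheta_1\pm\vartheta_2$ are nonconstant analytic functions of $\psi$. Fix a small $\psi$ such that none of them is in $\pi\mathbb Q$ and $\kappa w\sin2\psi>2\psi(2-w)$. Then fix an integer $j\geq1$ so large that, with $\ell=\pi+2j\psi$,
\begin{equation}\label{eq:gain}
j\kappa w\sin2\psi-(2-w)\ell>0 .
\end{equation}
Let $\mu=(2\pi-2\vartheta_1-2\vartheta_2)/\Delta>0$, and let $\mu'$ be a large positive multiple of $2\pi/\Delta$. With $X(t)=\e^{t\cN(q^X)}$, $Y(t)=\e^{t\cN(q^Y)}$ and $Z=\e^{-h\tau\Sigma}$, define
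\begin{equation}\label{eq:cell}
T=\bigl[Z\,Y(\mu')\,Z\bigr]\,
\bigl[X(\tfrac\pi2+\psi)\,\bigl(Y(\mu)X(2\psi)\bigr)^{j-1}\,Y(\mu)\,X(\tfrac\pi2+\psi)\bigr].
\end{equation}
Each bracket is a palindrome, so by~\eqref{eq:sym} conjugation by $\mathsf R$ inverts it. Therefore $T$ is similar to $T^{-1}$, for all values of $h,\sigma,\tau,q^X,q^Y$.

\emph{The cell at $h=0$.}
The lanes decouple at $h=0$. In lane~1, put
\[
\xi^1(t)=\col(\e^{-\ii t},\varrho\e^{\ii t}),\qquad \xi^2(t)=\col(\varrho\e^{-\ii t},\e^{\ii t}).
\]
The matrix $X(t')$ sends $\xi^i(t)$ to $\xi^i(t+t')$. Since $\nu^\top\Sigma\nu=\Delta$ and $\tilde\nu^\top\Sigma\nu=0$, the matrix $Y(t)$ multiplies $\nu^\top\xi$ by $\e^{-\ii\Delta t}$ and preserves $\tilde\nu^\top\xi$. In particular, $Y(\mu')=I$. In the coordinates $(\nu^\top\xi,\tilde\nu^\top\xi)$, the vectors $\xi^1(\psi)$ and $\xi^2(\psi)$ are $(\bar\zeta_2,\zeta_1)$ and $(\bar\zeta_1,\zeta_2)$, where
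\[
\zeta_1=\nu_-\e^{-\ii\psi}+\varrho\nu_+\e^{\ii\psi},\qquad
\zeta_2=\nu_+\e^{\ii\psi}+\varrho\nu_-\e^{-\ii\psi},\qquad \arg\zeta_i=\vartheta_i .
\]
Using $\e^{-\ii\Delta\mu}=\e^{2\ii(\vartheta_1+\vartheta_2)}$ and $\xi^i(-\psi)=\overline{\xi^i(\psi)}$, we get
\[
Y(\mu)\xi^i(\psi)=\e^{2\ii\vartheta_i}\xi^i(-\psi).
\]
Since $\xi^i(\pi/2)=-\xi^i(-\pi/2)$, the vector $\xi^i(-\pi/2)$ is an eigenvector of $T$ with eigenvalue $z_i=-\e^{2\ii j\vartheta_i}$. By the choice of $\psi$, the numbers $z_1^{\pm1},z_2^{\pm1}$ are distinct. They are thus the four eigenvalues of $T$.

These simple eigenvalues continue smoothly in $(h,\sigma,\tau,q^X,q^Y)$. At $h=0$, for all nearby real $q^X,q^Y$, the matrix $T$ preserves the form $\xi^*\Sigma\xi$. This form is nonzero on the two eigenvectors, so $|z_i|=1$. Consequently,
\[
\Psi_i=h^{-1}\log|z_i|,\qquad i=1,2,
\]
extend smoothly to $h=0$. We need a common zero of $\Psi_1$ and $\Psi_2$ with $h,\sigma,\tau>0$.

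\emph{First-order gain and loss.}
We compute $\Psi_i$ at $h=0$ for the vectors~\eqref{eq:limits}. All factors are then block diagonal, and the left and right eigenvectors for $z_i$ lie in lane~1. Only the lane~1 diagonal blocks of the generators therefore contribute to $\partial_hz_i$. With the other blocks deleted, each factor is the flow of an equation $\xi'=-\Sigma(\ii\mathsf G+h\mathsf H)\xi$ with $\mathsf G$ real symmetric. Hence $(\xi^*\Sigma\xi)'=-2h\Re(\xi^*\mathsf H\xi)$, where
\[
\mathsf H=\sigma I+\lambda_0\diag(\nu_-^2,\nu_+^2)\ \text{ for }X,\qquad
\mathsf H=\sigma\nu\nu^\top+\lambda_0\kappa\nu_+\nu_-\tilde\nu\nu^\top\ \text{ for }Y,
\]
and $\mathsf H=\tau I$ on a unit interval for $Z$. Let $\mathcal L_i$ be the integral of $\Re(\xi^*\mathsf H\xi)$ along the unperturbed path of $\xi^i(-\pi/2)$ through the cell. The form $\xi^*\Sigma\xi$ equals $1-\varrho^2$ on $\xi^1$ and $\varrho^2-1$ on $\xi^2$. Integrating along the perturbed eigenvectors and letting $h\to0$ gives
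\[
\Psi_1=-\frac{\mathcal L_1}{1-\varrho^2},\qquad \Psi_2=\frac{\mathcal L_2}{1-\varrho^2}.
\]
Along a factor $Y(\mu)$, both paths satisfy
\[
\int_0^\mu\overline{\tilde\nu^\top\xi}\;\nu^\top\xi\dd t
=\int_0^\mu\overline{\zeta_1\zeta_2}\,\e^{-\ii\Delta t}\dd t
=-\frac2\Delta\Im(\zeta_1\zeta_2)=-2\varrho\sin2\psi .
\]
This negative term is the source of the gain. The same integral along $Y(\mu')$ vanishes. We also have
\[
|\zeta_1|^2+|\zeta_2|^2=(1+\varrho^2)(1+w\cos2\psi),\qquad |\zeta_2|^2-|\zeta_1|^2=(1-\varrho^2)\Delta ,
\]
and these two identities apply to $Y(\mu')$ with $\psi$ replaced by $\pi/2$. The contributions of the factors are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Factor & to $(\mathcal L_1+\mathcal L_2)/(1+\varrho^2)$ & to $(\mathcal L_1-\mathcal L_2)/(1-\varrho^2)$\\
\midrule
$X(t)$ & $(2\sigma+\lambda_0)t$ & $-\lambda_0\Delta t$\\
$Y(\mu)$ & $\sigma\mu(1+w\cos2\psi)-\lambda_0\kappa w\sin2\psi$ & $\sigma\Delta\mu$\\
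$Y(\mu')$ & $\sigma\mu'(1-w)$ & $\sigma\Delta\mu'$\\
$Z$ & $2\tau$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The arguments of the factors $X$ in~\eqref{eq:cell} add up to $\ell$. Thus $\Psi_1=\Psi_2=0$ is equivalent to
\begin{equation}\label{eq:balance}
\begin{aligned}
\sigma(j\mu+\mu')&=\lambda_0\ell,\\
4\tau&=\lambda_0(j\kappa w\sin2\psi-\ell)-\sigma\bigl[2\ell+j\mu(1+w\cos2\psi)+\mu'(1-w)\bigr].
\end{aligned}
\end{equation}
This is a nonsingular linear system for $(\sigma,\tau)$, and its solution has $\sigma>0$. As $\mu'\to\infty$, we have $\sigma\to0$ and $\sigma\mu'\to\lambda_0\ell$, so $4\tau/\lambda_0$ tends to the left-hand side of~\eqref{eq:gain}. Fix $\mu'$ so that $\tau>0$. By the implicit function theorem, $\Psi_1=\Psi_2=0$ has a nearby solution $\sigma,\tau>0$ for all small $h>0$ and all $q^X,q^Y$ close to~\eqref{eq:limits}. The four eigenvalues $z_1^{\pm1},z_2^{\pm1}$ are then distinct and have modulus one.

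\emph{Return to admissible corridors.}
Nothing so far depends on $Q$. For small $Q$, the pressure $P=\sqrt Q$ belongs to $I_Q$, and $q(\sqrt Q)\to(1,0,1,0)$ as $Q\to0$. Moreover, by~\eqref{eq:mbeta},
\[
\lim_{P\to V/2}\frac{q(P)}m=\Bigl(0,\,1,\,0,\,1+\Bigl(1-\frac{2Q}{\rho^\star V}\Bigr)\frac V{2\theta}\Bigr)\longrightarrow(0,1,0,\kappa)\quad\text{as }Q\to0 .
\]
The interior of the convex cone $\mathcal C_Q$ is dense in its closure. For small $Q$, it therefore contains points $q^X,q^Y$ as close to~\eqref{eq:limits} as required. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
Below, $C$ denotes constants that depend only on $\mathcal D$, $\gamma_0$ and the fixed constants of the model.

\emph{High frequencies.}
In a corridor, let $F=\diag(a)$. The matrix $F^{-1}G$ is symmetric positive definite and $F^{-1}\Sigma$ is symmetric. There are thus real characteristic coordinates $w$ such that
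\[
|w|^2=y^*F^{-1}Gy,\qquad \sum_ic_i|w_i|^2=y^*F^{-1}\Sigma y,
\]
where the $c_i$ are the eigenvalues of $A$. The norms of $w$ and $r$ are uniformly equivalent. The resolvent equation takes the form
\begin{equation}\label{eq:res}
sw+\diag(c_i)w'=\tilde Jw+\phi,\qquad \tilde J_{ii}\le-\gamma,
\end{equation}
where $\gamma>0$ is uniform by compactness. Each junction contributes to $\sum_e[y_e^*F_e^{-1}\Sigma y_e]_0^{L_e}$ the amount
\[
\sum_{k=1}^2\biggl[|y_{e,k,+}(L_e)|^2\Bigl(\frac1{a_{e,k,+}}-\frac{p_e^2}{a_{e+1,k,+}}\Bigr)
+|y_{e+1,k,-}(0)|^2\Bigl(\frac1{a_{e+1,k,-}}-\frac{p_e^2}{a_{e,k,-}}\Bigr)\biggr].
\]
This is nonnegative by~\eqref{eq:demand}, since $\bar g\ge0$. Pairing~\eqref{eq:res} with $w$ gives
\begin{equation}\label{eq:energy}
\Re s\,\|w\|^2\le\Re\langle w,\tilde Jw\rangle+\|w\|\|\phi\| .
\end{equation}
Hence $\|w\|\le\|\phi\|$ when $\Re s\ge C_0$, for a uniform constant $C_0$.

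Suppose that $-\gamma\le\Re s\le C_0$. Equation~\eqref{eq:res} gives $|(|w_i|^2)'|\le C(|w|^2+|\phi|^2)$, and so $\sup|w_e|^2\le C(\|w_e\|^2+\|\phi_e\|^2)$ in each corridor. For $i\ne j$,
\[
(\bar w_iw_j)'=-\Bigl(\frac{\bar s}{c_i}+\frac s{c_j}\Bigr)\bar w_iw_j+O(|w|^2+|\phi|^2).
\]
The speeds are distinct, so the coefficient has modulus at least $|\Im s|/C$. Integration yields
\[
\Bigl|\int_0^{L_e}\bar w_iw_j\dd x\Bigr|\le\frac C{|\Im s|}\bigl(\|w_e\|^2+\|\phi_e\|^2\bigr).
\]
Summing over the corridors in~\eqref{eq:energy}, we obtain
\[
(\Re s+\gamma)\|w\|^2\le\frac C{|\Im s|}\bigl(\|w\|^2+\|\phi\|^2\bigr)+\|w\|\|\phi\| .
\]
Set $d_c=\gamma/2$. There is then $\Omega$, independent of $N$, such that $\|w\|\le C\|\phi\|$ whenever $\Re s\ge-d_c$ and $|s|\ge\Omega$. Since $\cA$ has compact resolvent, its resolvent exists and is bounded on this set. Only finitely many eigenvalues satisfy $\Re s\ge-d_c$, and all of them have $|s|<\Omega$.

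\emph{Low frequencies.}
Let $|s|\le\Omega$ and $z\in\ker(sI-\cA^*)\cap\ker\cB^*$. On corridor $e_\star$, set $o=E^\top z$ and $\tilde o=(A^{-1}E)^\top z$. By~\eqref{eq:rank} and compactness, $|z|\le C(|o|+|\tilde o|)$. By~\eqref{eq:lin}, $J^\top z$ is a linear function of $o$. Thus, for a uniformly bounded constant matrix $\mathsf K$,
\[
o'=s\tilde o+\mathsf Ko,\qquad |\tilde o'|\le C(|o|+|\tilde o|).
\]
Differentiating the first relation and using it again to bound $|s\tilde o|$, we get
\begin{equation}\label{eq:second}
|o''|\le C(|o|+|o'|).
\end{equation}
The real and imaginary parts of both components of $o$ have mean zero on each patch. Each of these four functions therefore has a zero in each patch, and its derivative has a zero in between. On the interval that contains the patches,
\[
\sup|o|\le2\delta\sup|o'|,\qquad \sup|o'|\le2\delta\sup|o''| .
\]
For a uniformly small $\delta$, these inequalities and~\eqref{eq:second} force $o=0$ on that interval. By analyticity, $o=0$ on the whole corridor.

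If $s\ne0$, then $\tilde o=0$ as well. So $z$ vanishes on corridor $e_\star$, and hence everywhere by~\eqref{eq:adj}. If $s=0$, we conclude as in~\cite{BB}. Vectors in $\ker E^\top$ are constant adjoint solutions in every corridor, and the junctions preserve $\ker E^\top$. Thus $z$ is constant in each corridor. One turn around the cycle multiplies it by $P_{\rm cyc}^{-\Sigma}$, so $z=0$ because $P_{\rm cyc}<1$. This proves~\eqref{eq:FH}.

\emph{Feedback.}
We use the spectral decomposition method of~\cite{Tri}. Split $\cH$ by the Riesz projection for the eigenvalues with $\Re s\ge-d_c$. The Gearhart-Pr\"uss theorem~\cite[Theorem~V.1.11]{EN} states that a $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on $\Re s>0$. It applies to $\cA+d_cI$ on the complementary subspace, where the decay rate therefore exceeds $d_c$. The finite-dimensional part is real, and it is controllable by~\eqref{eq:FH} and the Hautus test. A real feedback of this part moves all its eigenvalues into $\Re s<-d_c$. The closed loop is block triangular with bounded coupling, so it is $O(\e^{-d_ct})$. \hfill$\blacksquare$

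\end{document}
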